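# INEXACT LAGRANGEAN MINIMIZATION: A SHARP METHOD-INDEPENDENT ERROR ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Summary.** A dual method for a convex program asks at every step for a minimizer of the Lagrangean, and in practice receives an $\varepsilon$-minimizer. We ask whether these answers can be corrected as they arrive, with no further minimizations and no knowledge of the method, so that the whole computation becomes exact for a single nearby convex program. The error is the amount by which the dual maximand must be raised.

Suppose that the constraint vector has Euclidean norm at most $L$ and that the multipliers stay in a Euclidean ball of radius $R$. An explicit rule is shown to be optimal. Its worst error, over all numbers of constraints and steps, is
$$(\pi+o(1))\,\frac{LR}{\ln (LR/\varepsilon)}\qquad(\varepsilon\to0).$$
With $m$ constraints and $\varepsilon\le LR$, the error is at most $10LR(\varepsilon/LR)^{1/(m+1)}$. The best exponent in such an estimate tends to zero as $m$ grows.

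**CONTENTS**

1. Introduction
2. Fundamental results
3. Proof of the optimality and nonaccumulation theorems
4. Geometrical interpretations and examples
5. Additional results
6. Relations to previous results
7. Computational applications
8. Opportunities for further research

## 1. Introduction.

**1.1. Objective.** In his development of nonlinear duality, Geoffrion [8, § 7.3] interprets a Lagrangean minimizer as the exact solution of a slightly different program. He finds equally satisfactory statements hard to obtain when the minimization itself is inexact. In [8, § 9] he asks how much such inexactness disturbs the solution of the dual, and expects that each dual method will need its own study.

These remarks suggest a question. *Can an entire inexact computation, by any dual method whatever, be turned into an exact computation for one nearby program, and how near can that program be?* An affirmative answer is a backward error analysis in the sense of Wilkinson [18], valid for all methods at once.

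The closest known result, due to Kerger, Molinaro, Jiang and Basu [12], assumes nearly exact subgradients and has an error proportional to the number of steps. We assume only that the Lagrangean is nearly minimized in value. We show that the error need not grow with the number of steps, and determine its worst case asymptotically.

**1.2. The canonical primal and dual programs.** The *primal* problem is

$$\text{(P)}\qquad \underset{x\in X}{\text{Minimize}}\quad f(x)\quad\text{subject to}\quad g(x)\le0,$$

where $f,g_1,\dots,g_m$ are real convex functions on a nonempty convex set $X$ in some finite-dimensional space. Its *dual* is

$$\text{(D)}\qquad \underset{u\ge0}{\text{Maximize}}\quad q(u),\qquad q(u)=\inf_{x\in X}\,[f(x)+u\cdot g(x)].$$

*Our standing assumptions are that $f$ is bounded below, that $|g(x)|\le L$ on $X$, and that trial multipliers are drawn from a known compact convex set $U\subseteq\mathbb R^m_+$ contained in a ball of radius $R$.*

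The *Lagrangean of $x$* is the affine function $u\mapsto f(x)+u\cdot g(x)$. A *dual method* proposes points of $U$ one after another, and learns about (P) only by receiving the Lagrangean of a minimizer at each. When the minimization has tolerance $\varepsilon>0$, we put
$$\kappa=LR/\varepsilon .$$

**1.3. Preview and summary of results.** Section 2 introduces *correctors*, which stand between the inexact minimizations and the method and perform no Lagrangean minimizations of their own. Theorem 1 shows that one of them, the *envelope rule*, is at least as accurate on every run as any corrector that always succeeds. Theorem 2 bounds its error independently of $m$ and of the number $N$ of steps. Theorem 3 shows that the bound is asymptotically exact, including the constant $\pi$.

Section 3 proves the first two theorems. Section 4 constructs linear programs which force every corrector to err, and proves the third. It also shows that the norm matters: if $g$ is bounded only in the Chebyshev norm, no bound independent of $m$ and $N$ tends to zero with $\varepsilon$.

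Section 5 holds $m$ fixed. The error is then $O(\varepsilon^{1/(m+1)})$, which is the exact order for $m=1$. For large $m$ the exponent cannot exceed a constant multiple of $m^{-1/3}\ln m$. The logarithmic rate already occurs with $O(\ln^3\kappa)$ constraints.

Section 6 makes comparisons with earlier work. Section 7 transfers the guarantees of deterministic dual methods to the inexact case, including recovery of a primal solution. Section 8 lists open questions.

**1.4. Notation.** The Euclidean norm is $|\cdot|$, the unit vectors are $e_i$, and $\nabla a$ is the slope of an affine function $a$. Nonnegativity of $u$ plays no part in the arguments of §§ 3–6, so there we translate $U$, and the functions on it, whenever convenient.

## 2. Fundamental results.

**2.1. Definitions.**

DEFINITION 1. A *run* of length $N$ is a sequence $(u^k,x^k)\in U\times X$, $k=1,\dots,N$, such that the Lagrangean $\ell_k$ of $x^k$ satisfies
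$$\ell_k(u^k)\le q(u^k)+\varepsilon .$$
Its *tangential approximations* are $q_k=\min\{\ell_1,\dots,\ell_k\}$.

Thus $q\le q_{k+1}\le q_k$. The points $u^k$ are arbitrary because the method is.

DEFINITION 2. A *corrector* produces at step $k$ an affine function $a_k$, its *report*, from $(u^1,\ell_1),\dots,(u^k,\ell_k)$. It may also use $U$, $L$, $R$, $\varepsilon$ and a bound on the length of the run.

The method receives $a_k$ in place of $\ell_k$. A report cannot be withdrawn later.

DEFINITION 3. The reports on a run have *error at most $\delta$* if there is a convex program (P′), satisfying the standing assumptions with the same $m$ and $L$, such that

(a) its dual maximand $q'$ satisfies $q\le q'\le q+\delta$ on $U$;

(b) each $a_k$ is the Lagrangean, in (P′), of an exact minimizer at $u^k$.

The *error* is the least such $\delta$, or $+\infty$ if there is none.

Allowing $|q'-q|\le\delta$ in (a) would merely halve the best worst-case error, since all reports can be shifted by a constant.

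DEFINITION 4. For a given corrector, take the supremum of its error over all sets $U$, programs with $m$ constraints, and runs of length at most $N$. The infimum of this quantity over all correctors is denoted by $LR\cdot E(m,N,\kappa)$.

Rescaling shows that $E$ depends only on the arguments displayed.

**2.2. Optimality.**

DEFINITION 5. The *envelope rule* chooses $a_k$ to minimize $a(u^k)$ over the set $\mathcal A_k$ of affine functions $a$ satisfying
$$|\nabla a|\le L,\qquad a\ge q_k\ \text{ on }U,\qquad a(u^j)\ge y_j\quad(j<k).$$
Here $y_j=a_j(u^j)$ is the value reported at step $j$. We write $\delta_k=y_k-q(u^k)$.

The rule needs neither $\varepsilon$ nor $N$.

THEOREM 1 (Optimality). *The envelope rule is well defined. Its error on any run is $\max_k\delta_k$, and $\delta_k\le k\varepsilon$. If another corrector has finite error on all runs of length at most $N$, then on each such run its error is at least that of the envelope rule.*

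Hence $LR\cdot E$ is the worst error of the envelope rule.

**2.3. The size of the error.**

THEOREM 2 (Nonaccumulation). *Let $\sigma\ge1$ and $\kappa>8\sigma^2$. For every $m$ and every run, of whatever length, the error of the envelope rule is at most*
$$\varepsilon+\frac{(\pi+2/\sigma)\,LR}{\ln(\kappa/(8\sigma^2))}.$$

The bound decreases very slowly with $\varepsilon$, but this cannot be avoided.

THEOREM 3 (Logarithmic law). *If $m\ge N$, then*
$$E(m,N,\kappa)\ge\Big(\frac\kappa N+2+\frac{\ln N}{\pi}\Big)^{-1}.\tag{1}$$
*Consequently*
$$\sup_{m,N}E(m,N,\kappa)=\frac{\pi+o(1)}{\ln\kappa}\qquad(\kappa\to\infty).$$
*Moreover, for $\kappa\ge64$ and all $N$, the quantity $\sup_mE(m,N,\kappa)$ lies between two absolute positive multiples of $\min\{N/\kappa,\ 1/\ln\kappa\}$.*

In the worst case, then, errors accumulate linearly for about $\kappa/\ln\kappa$ steps, and their order of magnitude grows no further.

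## 3. Proof of the optimality and nonaccumulation theorems.

We use four lemmas. The first, essentially [12, Lemma 3.2], reduces Definition 3 to inequalities.

LEMMA 1. *The reports have error at most $\delta$ if and only if, for all $j$ and $k$,*

(i) *$|\nabla a_k|\le L$ and $a_k\ge q$ on $U$;*

(ii) *$a_k(u^j)\ge a_j(u^j)$;*

(iii) *$a_k(u^k)\le q(u^k)+\delta$.*

*Proof.* Necessity follows from $a_k\ge q'$ and $a_k(u^k)=q'(u^k)$. For sufficiency, note that (i) and (iii) give $\delta\ge0$. Let $X'\subseteq\mathbb R^{m+1}$ be the convex hull of the points $(g(x),f(x)+\delta)$, $x\in X$, and $(\nabla a_k,a_k(0))$. Let $g'$ give the first $m$ coordinates and $f'$ the last. Then
$$q'=\min\{q+\delta,a_1,\dots,a_N\}.$$
By (i), $|g'|\le L$ and $q\le q'\le q+\delta$ on $U$. By (ii) and (iii), $q'(u^k)=a_k(u^k)$. ∎

*Proof of Theorem 1.* The set $\mathcal A_k$ is closed and contains all large constants. The sublevel sets of $a\mapsto a(u^k)$ in it are bounded, so the minimum is attained. Every $a\in\mathcal A_k$ satisfies $a(u^k)\ge y_k$, and $q_{k+1}\le q_k$. Therefore
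$$\mathcal A_k\subseteq\mathcal A_{k+1}.\tag{2}$$
Condition (ii) holds for $j\le k$ by construction and for $j>k$ by (2). Condition (i) is immediate. Lemma 1 now identifies the error as $\max_k\delta_k$. If $\delta_j\le j\varepsilon$ for $j<k$, then $\ell_k+(k-1)\varepsilon\in\mathcal A_k$, and so $\delta_k\le k\varepsilon$.

Let $\tilde a_k$ be the reports of the other corrector. The first $k$ steps also form a run for the program built, as in Lemma 1, on the convex hull of the points $(g(x^j),f(x^j))$, $j\le k$. Its dual maximand is $q_k$. The corrector cannot distinguish it from (P), so (i) forces $|\nabla\tilde a_k|\le L$ and $\tilde a_k\ge q_k$ on $U$. Suppose inductively that $\tilde a_j(u^j)\ge y_j$ for $j<k$. Then (ii) gives $\tilde a_k\in\mathcal A_k$, whence $\tilde a_k(u^k)\ge y_k$. Condition (iii) completes the proof. ∎

The next lemma supplies multipliers for the problem solved by the envelope rule.

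LEMMA 2. *For each $k$ there are a point $w^k\in U$ and nonnegative numbers $\mu_k$ and $\lambda_{kj}$ $(j<k)$, with $\mu_k+\sum_j\lambda_{kj}=1$, such that every affine $a$ with $|\nabla a|\le L$ satisfies*
$$y_k-a(u^k)\le\sum_{j<k}\lambda_{kj}\,[y_j-a(u^j)]+\mu_k\,[q_k(w^k)-a(w^k)].\tag{3}$$

*Proof.* Let $\Gamma$ be the convex hull of the graph of $q_k$ over $U$ and the points $(u^j,y_j)$, $j<k$. It is compact, and Definition 5 says that
$$y_k=\min_{|p|\le L}\ \max_{(w,\eta)\in\Gamma}\ [\eta+p\cdot(u^k-w)].$$
By the minimax theorem, some $(\bar w,\bar\eta)\in\Gamma$ satisfies $y_k\le\bar\eta+p\cdot(u^k-\bar w)$ whenever $|p|\le L$. That is, $y_k-a(u^k)\le\bar\eta-a(\bar w)$.

Write $(\bar w,\bar\eta)$ as a convex combination, with weights $\lambda_{kj}$ on the points $(u^j,y_j)$ and total weight $\mu_k$ on the graph. Let $w^k$ be the weighted mean abscissa of the graph points, or any point of $U$ if $\mu_k=0$. Concavity of $q_k$ gives (3). ∎

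We now trace $y_N$ back through these multipliers. Define a random decreasing sequence of steps, starting from $k(1)=N$. If $k(i)=k$ and $\mu_k<1$, let $k(i+1)=j$ with probability $\lambda_{kj}/(1-\mu_k)$. If $\mu_k=1$, stop and put $n=i$. The sequence does stop, because $\mu_1=1$. Put
$$S_1=1,\qquad h_i=S_i\,\mu_{k(i)},\qquad S_{i+1}=S_i-h_i .$$
Then $h_1+\dots+h_n=1$.

For $\tau>0$ we average the Lagrangeans along this sequence in both directions. For $1\le i\le n$, let
$$A_i=\frac{\tau A_{i-1}+h_i\ell_{k(i)}}{\tau+h_i},\qquad B_i=\frac{\tau B_{i+1}+h_i\ell_{k(i)}}{\tau+h_i},\tag{4}$$
with $A_0=\ell_N$ and $B_{n+1}=\ell_1$. Finally, put
$$\Psi(\tau)=\sum_{i=1}^nh_i\,(B_i-A_i)(w^{k(i)}).$$

LEMMA 3. *For every $\tau>0$,*
$$\delta_N\le\varepsilon+\varepsilon/\tau+\mathbb E\,\Psi(\tau).$$

*Proof.* Each $A_i$ is a convex combination of Lagrangeans, so $A_i\ge q$ and $|\nabla A_i|\le L$. Moreover, $A_i$ is determined by $k(1),\dots,k(i)$. Each $B_i$ is a convex combination of functions $\ell_j$ with $j\le k(i)$, so $B_i\ge q_{k(i)}$.

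Let $\Phi_i=S_i[y_{k(i)}-A_{i-1}(u^{k(i)})]$ for $i\le n$, and $\Phi_i=0$ for $i>n$. At the point $u^{k(i)}$ we have $\ell_{k(i)}\le q+\varepsilon\le A_{i-1}+\varepsilon$. Hence, by (4),
$$(A_i-A_{i-1})(u^{k(i)})\le h_i\varepsilon/\tau .$$
Combine this with (3) for $k=k(i)$ and $a=A_i$, multiplied by $S_i\le1$. The result, for $i\le n$, is
$$\Phi_i\le\frac{h_i\varepsilon}\tau+\mathbb E\big[\Phi_{i+1}\mid k(1),\dots,k(i)\big]+h_i\,(q_{k(i)}-A_i)(w^{k(i)}).$$
Take expectations, sum over $i$, and use $q_{k(i)}\le B_i$. This gives $\Phi_1\le\varepsilon/\tau+\mathbb E\Psi(\tau)$. Since $\Phi_1=y_N-\ell_N(u^N)\ge\delta_N-\varepsilon$, the lemma follows. ∎

For a single $\tau$ there is no reason for $\Psi(\tau)$ to be small. It cannot, however, be large at many scales.

LEMMA 4. *If $\varepsilon\le LR$ and $0<\tau_0<\tau_1$, then for every realization of the random sequence,*
$$\int_{\tau_0}^{\tau_1}\Psi(\tau)\,\frac{d\tau}\tau\le(\pi+8\tau_1)\,LR .$$

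*Proof.* Place the origin at the center of the ball containing $U$. Indices with $h_i=0$ affect neither the other averages nor $\Psi$, so we delete them. We treat the constant and linear parts of $B_i-A_i$ separately.

From $\ell_j(u^j)\le\ell_k(u^j)+\varepsilon$ we obtain $\ell_j(0)-\ell_k(0)\le\varepsilon+2LR\le3LR$ for all $j,k$. By (4),
$$h_i(\ell_{k(i)}-A_i)=\tau(A_i-A_{i-1}),\qquad h_i(\ell_{k(i)}-B_i)=\tau(B_i-B_{i+1}).$$
Subtracting and summing,
$$\sum_ih_i(B_i-A_i)(0)=\tau\,(A_n-A_0-B_1+B_{n+1})(0)\le6\tau LR.\tag{5}$$

For the linear parts, give $\mathbb C^n$ the inner product $\langle\xi,\zeta\rangle=\sum h_i\xi_i\bar\zeta_i$. With $\xi_0=\xi_{n+1}=0$, consider the operator $J$ and its adjoint:
$$(J\xi)_i=\frac{\xi_i-\xi_{i-1}}{h_i},\qquad(J^*\xi)_i=\frac{\xi_i-\xi_{i+1}}{h_i}.$$
The eigenvalues of $J$ are $1/h_i>0$, and
$$2\operatorname{Re}\langle J\xi,\xi\rangle=|\xi_n|^2+\sum_{i=1}^n|\xi_i-\xi_{i-1}|^2\ge0 .$$
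Let operators act coordinatewise on sequences of vectors; this does not change their norms. With $p_i=\nabla\ell_{k(i)}$, recursion (4) gives
$$\nabla A_i=\big((I+\tau J)^{-1}p\big)_i+r_i\nabla A_0,\qquad r_0=1,\quad r_i=\frac{\tau r_{i-1}}{\tau+h_i}.$$
Here $\sum h_ir_i=\tau(r_0-r_n)\le\tau$. A symmetric formula holds for $\nabla B_i$, with $J^*$ and $\nabla B_{n+1}$. The two boundary terms therefore contribute at most $2\tau LR$ to $\Psi(\tau)$. By (5) and the Cauchy–Schwarz inequality,
$$\int_{\tau_0}^{\tau_1}\Psi(\tau)\frac{d\tau}\tau\le8\tau_1LR+\|T^*-T\|\,LR,\qquad T=\int_{\tau_0}^{\tau_1}(I+\tau J)^{-1}\frac{d\tau}\tau .$$

It remains to show that $\|T^*-T\|\le\pi$. We have $T=\varphi(J)$, where
$$\varphi(z)=\ln(\tau_1/\tau_0)+\log(1+\tau_0z)-\log(1+\tau_1z).$$
For $\operatorname{Re}z>0$, the arguments of $1+\tau_0z$ and $1+\tau_1z$ lie in $(-\pi/2,\pi/2)$ and have the same sign. Thus $|\operatorname{Im}\varphi(z)|\le\pi/2$.

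We use von Neumann's inequality [17] in its half-plane form, obtained from the usual form by Cayley transforms. *Suppose that a matrix $J$ has its eigenvalues in $\operatorname{Re}z>0$ and that $J+J^*$ is positive semidefinite. If $\psi$ is holomorphic with $\operatorname{Re}\psi\ge0$ on that half-plane, then $\psi(J)+\psi(J)^*$ is positive semidefinite.*

Taking $\psi=\pi/2\pm\mathrm i\varphi$ shows that both operators $\pi I\pm\mathrm i(T-T^*)$ are positive semidefinite, as required. ∎

*Proof of Theorem 2.* The distribution of the random sequence does not depend on $\tau$. Integrate Lemma 3 against $d\tau/\tau$ and apply Lemma 4:
$$(\delta_N-\varepsilon)\ln(\tau_1/\tau_0)\le\varepsilon/\tau_0+(\pi+8\tau_1)LR .$$
Take $\tau_0=\sigma/\kappa$ and $\tau_1=1/(8\sigma)$. The step $N$ was arbitrary, so Theorem 1 gives the result. ∎

## 4. Geometrical interpretations and examples.

Think of each reported point $(u^j,y_j)$ as the top of a pole, and stretch a concave tent over the poles and the graph of $q_k$. The next report must lie above the tent. Later minimizations may lower $q_k$, but the poles remain.

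To force an error, we repeatedly move the multiplier a short way toward a point where $q_k$ is still too high. Each new pole must then be taller, relative to $q$, than the last. The next lemma arranges for every minimization along the way to be $\varepsilon$-optimal.

LEMMA 5. *Let $\ell_1,\dots,\ell_{N+1}$ be affine with $|\nabla\ell_k|\le L$. Let $w_0,\dots,w_N\in U$, let $\theta_1,\dots,\theta_N$ be real, and let $s,\gamma>0$. Put $d_{kj}=\ell_k(w_j)-\theta_j$ for $1\le j\le N$, and suppose that*

(a) *$d_{kj}\ge\gamma$ for $k\le j$, and $d_{kj}\le0$ for $k>j$;*

(b) *$s\,\ell_k(w_0)=-\sum_{1\le i<k}d_{ki}$ for all $k$;*

(c) *$d_{jj}\le s\varepsilon$ for all $j$.*

*Then some linear program has a run of length $N$ on which the envelope rule has error at least $\gamma N/(s+N)$.*

*Proof.* Let $X$ be the simplex $\{x\in\mathbb R^{N+1}_+:\sum x_k=1\}$, with $f(x)=\sum x_k\ell_k(0)$ and $g(x)=\sum x_k\nabla\ell_k$. Then $q=\min_k\ell_k$. For $0\le j\le N$, put
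$$u^j=\frac{sw_0+w_1+\dots+w_j}{s+j},\qquad\Theta_j=\theta_1+\dots+\theta_j .$$
By (b),
$$(s+j)\,\ell_k(u^j)-\Theta_j=\sum_{i\le j}d_{ki}-\sum_{i<k}d_{ki}.$$
The right side is nonnegative by (a). It vanishes for $k=j+1$ and equals $d_{jj}$ for $k=j$. Hence $q(u^j)=\Theta_j/(s+j)$, and by (c) the pairs $(u^j,e_j)$, $j\ge1$, form a run.

Put $y_0=0$, and note that $a_1(u^0)\ge\ell_1(w_0)=0$. Since $a_j$ is affine and $a_j(w_j)\ge q_j(w_j)\ge\theta_j+\gamma$,
$$(s+j)\,y_j=(s+j-1)\,a_j(u^{j-1})+a_j(w_j)\ge(s+j-1)\,y_{j-1}+\theta_j+\gamma .$$
Summing gives $(s+N)y_N\ge\Theta_N+N\gamma$, which is the assertion. ∎

The proof uses only (ii) and $a_j\ge q_j$ on $U$. Our lower bounds therefore persist if (P′) is excused from the bound $L$. They also hold for programs which are stable in the sense of [8]: adjoining a vertex with $g=0$ and large $f$ makes the linear program feasible without changing $q$ on $U$.

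*Example 1 (many constraints).* Let $\nu_i=\binom{2i}i4^{-i}$ be the Taylor coefficients of $(1-z)^{-1/2}$, so that $\sum_{i=0}^r\nu_i\nu_{r-i}=1$ for all $r\ge0$. Wallis's inequality $\nu_i^2\le1/(\pi i)$, $i\ge1$, gives
$$G_N:=\sum_{i=0}^{N-1}\nu_i^2\le2+\frac{\ln N}\pi .$$
In $\mathbb R^N$, put $p_{N+1}=w_0=0$ and
$$p_k=\frac L{\sqrt{G_N}}\sum_{i=k}^N\nu_{i-k}\,e_i,\qquad w_j=\frac R{\sqrt{G_N}}\sum_{i=1}^j\nu_{j-i}\,e_i .$$
Then $|p_k|\le L$ and $|w_j|\le R$. The product $p_k\cdot w_j$ equals $\gamma=LR/G_N$ for $k\le j$, and is zero otherwise. This is a known factorization of the triangular matrix of ones [4], [6].

Let $U$ be the ball of radius $R$ about the origin. Lemma 5 applies with $\ell_k(u)=p_k\cdot u$, $\theta_j=0$ and $s=\gamma/\varepsilon$. It gives an error of at least $LR/(G_N+\kappa/N)$.

Here $q\le0=q(u^j)$, so every trial multiplier is already optimal in (D). The error thus appears even in the optimal value of the dual of (P′).

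*Proof of Theorem 3.* Example 1, with zero coordinates appended if $m>N$, and Theorem 1 give (1). For the asymptotic formula, take $N=\lceil\kappa\rceil$ in (1) and $\sigma=\ln\kappa$ in Theorem 2. For the last assertion, the lower bound is (1) applied to runs of length $\min\{N,\lfloor\kappa\rfloor\}$. The upper bound follows from Theorem 1 and from Theorem 2 with $\sigma=1$, since $\ln(\kappa/8)\ge\frac12\ln\kappa$ for $\kappa\ge64$. ∎

*Example 2 (one constraint).* Let $\kappa\ge1$, $N=s=\lceil\sqrt\kappa\,\rceil$ and $\gamma=LR/N$. Take $U=[-R,R]$ and $w_0=-R$, with $w_j=R$ and $\theta_j=-(j+1)\gamma$ for $j\ge1$. Define $\ell_k$ by
$$\ell_k(R)=-k\gamma,\qquad\ell_k(-R)=\frac{(k-1)(k-2)}{2N}\,\gamma .$$
These two values differ by at most $(3N+1)\gamma/2\le2LR$, so the slopes are admissible. Since $d_{kj}=(j+1-k)\gamma$, conditions (a)–(c) hold. The error is at least $\gamma/2$, and so
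$$\sup_NE(1,N,\kappa)\ge\tfrac14\kappa^{-1/2}.\tag{6}$$

*Example 3 (the Chebyshev norm).* The proofs of Theorem 1 and Lemma 5 work for any norm on $g$. Suppose we know only that $|g_i|\le L$ for each $i$, and let $U=\{u\ge0:\sum u_i\le R\}$. In Example 1, substitute
$$p_k=L(e_k+\dots+e_N),\qquad w_j=Re_j,\qquad\gamma=LR .$$
The error is at least $LR\,N/(N+\kappa)$, which reaches $LR/2$ when $m=N\ge\kappa$. The choice of norm, which has no effect on stability [8, § 2], is decisive here.

## 5. Additional results.

Example 1 uses more constraints as $\varepsilon$ decreases. We now consider what happens when their number is limited.

**5.1. A power law for fixed $m$.**

THEOREM 4. *For $\kappa\ge1$ and all $m,N$,*
$$E(m,N,\kappa)\le10\,\kappa^{-1/(m+1)} .$$

By (6), the exponent is exact when $m=1$.

*Proof.* Fix $\rho>0$. Call step $k$ *new* if $|\nabla\ell_k-\nabla\ell_j|>\rho L$ for every earlier new step $j$. By comparison of volumes, the number $M$ of new steps is at most $(1+2/\rho)^m$. Put $\Delta=\varepsilon+2\rho LR$. We show by induction on $r$ that $\delta_k\le\Delta+r\varepsilon$ whenever exactly $r$ of the first $k$ steps are new.

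Let $n\le k$ be the last of these new steps. Some $j\le n$ satisfies $|\nabla\ell_j-\nabla\ell_k|\le\rho L$. Since $\ell_j(u^j)\le\ell_k(u^j)+\varepsilon$, we have $\ell_k+\Delta\ge\ell_j\ge q_n$ on $U$. The induction hypothesis covers all steps before $n$, and there are none if $r=1$. Together with (2), it gives
$$\ell_k+\Delta+(r-1)\varepsilon\in\mathcal A_n\subseteq\mathcal A_k .$$
Evaluation at $u^k$ completes the induction.

The error is therefore at most $2\rho LR+(M+1)\varepsilon$. Put $t=\kappa^{1/(m+1)}$. If $t\ge2$, take $\rho=2/(t-1)\le4/t$, so that $M\le t^m$. If $t<2$, take $\rho=2$, so that $M=1$. In both cases the error is at most $10LR/t$. ∎

**5.2. Decay of the exponent.** One might hope for a fixed exponent, with only the constant depending on $m$. This is impossible.

THEOREM 5. *There are absolute constants $c,C>0$ with the following properties.*

(a) *If $\kappa\ge3$ and $m\ge C\ln^3\kappa$, then $\sup_NE(m,N,\kappa)\ge c/\ln\kappa$.*

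(b) *For each $m\ge2$ there is $c_m>0$ such that, for all $\kappa\ge1$,*
$$\sup_NE(m,N,\kappa)\ge c_m\,\kappa^{-C(\ln m)/m^{1/3}} .$$

The proof compresses Example 1 into few dimensions and then repeats it at many scales in those same dimensions.

LEMMA 6. *There is an absolute constant $C_0$ such that the following holds. Let $b\ge3$ and $H\ge1$ be integers, and put $\rho=1/(80G_b)$. If $m\ge C_0\ln^3b$ and $\kappa\le b^H$, then*
$$E(m,b^H-1,\kappa)\ge\rho^{2H-1}/5 .$$

*Proof.* Take the vectors of Example 1 with $N=b$ and $L=R=1$. For $1\le k,j\le b$, the vectors $(p_k,w_k)/\sqrt2$ and $(w_j,-p_j)/\sqrt2$ have norm at most one and inner product $\operatorname{sgn}(j-k)/(2G_b)$.

We use the Johnson–Lindenstrauss lemma [10] in its inner-product form. *Given $n\ge2$ vectors of norm at most one and $0<\eta<1$, there is a linear map into $\mathbb R^d$, with $d=O(\eta^{-2}\ln n)$, which changes their inner products and squared norms by at most $\eta$.*

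Apply it with $\eta=1/(8G_b)$, and divide the images by $\sqrt2$. We obtain $\alpha_k,\beta_j\in\mathbb R^d$ of norm at most one, with $d+1\le C_0\ln^3b$ and
$$\operatorname{sgn}(j-k)\ \alpha_k\cdot(\beta_j-\beta_k)\ge\frac1{8G_b}=10\rho\qquad(j\ne k).\tag{7}$$

Now let $N=b^H-1$. Identify $1,\dots,N+1$ with the strings $k=(k_1,\dots,k_H)\in\{1,\dots,b\}^H$ in lexicographic order. With $i,l$ ranging over $1,\dots,H$, define
$$K(k,j)=\sum_{l\le i}\rho^{i+l-2}\,\alpha_{k_i}\cdot(\beta_{j_l}-\beta_{k_l})+\sum_{i<l}\rho^{i+l-2}\,(\alpha_{k_i}-\alpha_{j_i})\cdot\beta_{j_l}.$$
Since $\rho\le1/80$, we have $|K|\le3$. Also $K(k,k)=0$.

Suppose that $k$ and $j$ first differ in place $n$. All terms with $\min\{i,l\}<n$ vanish. By (7), the term with $i=l=n$ has the sign of $j-k$ and modulus at least $10\rho^{2n-1}$. The other terms have total modulus at most
$$2\rho^{2n-2}\,[(1-\rho)^{-2}-1]\le5\rho^{2n-1}.$$
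With $\gamma=5\rho^{2H-1}$, it follows that
$$K(k,j)\ge\gamma\quad(k<j),\qquad K(k,j)\le0\quad(k\ge j).\tag{8}$$

Expanding the definition gives $K(k,j)=c_k+P_k\cdot W_j-t_j$, where $t_j$ depends only on $j$ and
$$P_k=\sum_i\rho^{i-1}\alpha_{k_i},\qquad W_j=\sum_l\rho^{l-1}\beta_{j_l},\qquad c_k=-\sum_{l\le i}\rho^{i+l-2}\,\alpha_{k_i}\cdot\beta_{k_l}.$$
Each of $|P_k|$, $|W_j|$, $|c_k|$ is at most 2.

We apply Lemma 5 on the ball of radius $R=2$ in $\mathbb R^d\times\mathbb R$. Take $s=N$ and
$$w_0=(0,1),\qquad w_j=(W_{j+1},0),\qquad\theta_j=t_{j+1},$$
$$\ell_k(w,\xi)=c_k+P_k\cdot w+r_k\xi,\qquad r_k=-c_k-\frac1N\sum_{1\le i<k}K(k,i+1).$$
Then $|r_k|\le5$, so we may take $L=6$ and $\varepsilon=12/\kappa$. We have $d_{kj}=K(k,j+1)$. Condition (a) is (8), and (b) holds by the choice of $r_k$. Condition (c) holds because $\kappa\le N+1\le4N$. The error is at least $\gamma/2$, and division by $LR=12$ finishes the proof. ∎

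*Proof of Theorem 5.* For (a), take $b=\lceil\kappa\rceil$ and $H=1$ in Lemma 6.

For (b) and large $m$, let $b$ be the largest integer with $C_0\ln^3b\le m$. Then $\ln b$ is of order $m^{1/3}$, and $\ln(1/\rho)=O(\ln m)$. With $H=\lfloor\ln\kappa/\ln b\rfloor+1$, Lemma 6 gives the lower bound
$$(\rho/5)\,\kappa^{-2\ln(1/\rho)/\ln b}.$$
The finitely many remaining values of $m$ are covered by Example 2, with zero coordinates appended, after increasing $C$. ∎

## 6. Relations to previous results.

**6.1. Particular methods.** Most studies of inexactness follow the course Geoffrion anticipated. Representative examples are Kiwiel [13] on bundle methods, Devolder, Glineur and Nesterov [5] on gradient and accelerated methods, and Necoara and Nedelcu [15] on dual gradient methods. Suitable individual methods lose only $O(\varepsilon)$ in accuracy.

There is no conflict with Theorem 3, which measures the cost of making *every* run exact for a nearby program. It gives Geoffrion's expectation a quantitative form: a method-independent analysis of this kind exists, but in the worst case it requires exponentially smaller tolerances.

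**6.2. Kerger, Molinaro, Jiang and Basu [12].** The idea of feeding an arbitrary method exact information about a nearby function is due to these authors. They assume that values are accurate to $\eta$ and that slopes are within $\eta/(2R)$ of true subgradients. They obtain a function within $2\eta N$ of the original. An $\varepsilon$-minimizer need not meet their assumption, since $g(x^k)$ can be at a distance of order $L$ from every subgradient of $q$ at $u^k$. Our estimate $\delta_k\le k\varepsilon$ is nevertheless essentially their argument.

In our notation, their procedure raises $\ell_k$ by the least nonnegative constant that respects the earlier reported values. It uses an earlier function instead if that is lower at $u^k$. This procedure does not satisfy Theorem 2. To see this, take $L=R=1$, $\varepsilon\le1/4$, $q(u)=\min_i e_i\cdot u$ on $\mathbb R^{N+1}$, and
$$\ell_k(u)=e_k\cdot u,\qquad u^k=-\tfrac12e_k-(\tfrac12+\varepsilon)e_{k+1}.$$
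By induction it reports $\ell_k+(k-1)\varepsilon$ as long as $(k-1)\varepsilon<\frac12$. Its error $k\varepsilon$ thus reaches $LR/2$ however small $\varepsilon$ is. The envelope rule avoids this by adjusting slopes as well as constants.

**6.3. Sources of the techniques.** Comparing a loss with that of a current near-minimizer, as in Lemma 3, resembles the "be the leader" argument of Kalai and Vempala [11]. The operator estimate in Lemma 4 is a form of Hilbert's inequality for unequal spacings. Harmonic weights and the discrete Hilbert matrix also appear in the work of Fishelson and Mohri [7] on online calibration.

Condition (a) of Lemma 5 is the separation pattern used by James [9] in the study of superreflexivity. The factorization in Example 1 is found in Bennett [4] and in Fichtenberger, Henzinger and Upadhyay [6]. For the constant $1/\pi$ associated with that matrix, see also Mathias [14]. Compression by random projection is standard in the study of approximate rank [1]. The repetition across scales in Lemma 6 was suggested by Assouad's embedding [3] and by vertical curves in the Heisenberg group [2].

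## 7. Computational applications.

By the minimax theorem, $a\ge q_k$ on $U$ if and only if $a$ majorizes some convex combination of $\ell_1,\dots,\ell_k$ there. Each step of the envelope rule is thus an explicit convex program in $m+k+1$ variables, involving only stored data and the support function of $U$.

Let $v$ be the perturbation function of (P), so that $v(z)$ is the optimal value with right-hand side $z$. Recall from [8] that (P) is *stable with constant $M$* if $v(0)$ is finite and $v(0)-v(z)\le M|z|$ for all $z$.

THEOREM 6. *Suppose that a deterministic dual method, after $N$ exact minimizations, returns one of its trial points $\hat u$ with $q(\hat u)\ge\max_Uq-\eta$. Suppose that it does so for every program satisfying the standing assumptions and every choice of minimizers. Run it instead on $\varepsilon$-minimizers corrected by the envelope rule, and put $\delta=LR\cdot E(m,N,\kappa)$. Then*
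$$q(\hat u)\ge\max_Uq-\eta-\delta .$$
*If also $U=\{u\ge0:|u|\le R\}$ and (P) is stable with constant $M<R$, then a convex combination $\hat x$ of $x^1,\dots,x^N$, with weights determined by the stored Lagrangeans, satisfies*
$$f(\hat x)\le v(0)+\eta+\delta,\qquad|g(\hat x)^+|\le\frac{\eta+\delta}{R-M},$$
*where $g^+$ is the componentwise positive part.*

*Proof.* By (ii), the reports are exact answers for the program built on the convex hull of the points $(\nabla a_k,a_k(0))$. Its dual maximand is $\min_ka_k$. The guarantee of the method and (iii) give
$$\max_Uq\le\max_Uq_N\le\max_U\min_ka_k\le q(\hat u)+\eta+\delta .$$
This proves the first assertion.

By the minimax theorem, choose convex weights $\omega_j$ with $\max_U\sum\omega_j\ell_j=\max_Uq_N$, and put $\hat x=\sum\omega_jx^j$. Convexity and weak duality give
$$f(\hat x)+R\,|g(\hat x)^+|\le v(0)+\eta+\delta .$$
Stability gives $f(\hat x)\ge v(g(\hat x)^+)\ge v(0)-M|g(\hat x)^+|$. Both conclusions follow. ∎

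The last step is the familiar recovery of a primal solution from an accuracy certificate [16]. The new feature is that Theorems 2 and 4 bound $\delta$ independently of $N$. The tolerance can therefore be chosen before the method or the length of the computation is known.

## 8. Opportunities for further research.

For fixed $m\ge2$ we have not determined the best exponent of $\varepsilon$. Theorems 4 and 5 place it between $1/(m+1)$ and $C(\ln m)/m^{1/3}$.

Our lower bounds concern correctors that use only the minimizations requested by the method. Some restriction of this kind is necessary. Minimizing in advance at every point of an $(\varepsilon/L)$-net of $U$ gives a tangential approximation within $3\varepsilon$ of $q$, though at a cost exponential in $m$. We do not know whether one additional minimization per step can replace the logarithmic law by a power law independent of $m$. The point $w^k$ of Lemma 2 is a natural place to perform it.
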